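\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\QQ{{\mathbb{Q}}}
\def\RR{{\mathbb{R}}}
\def\KK{{\mathbb{K}}}
\def\LL{{\mathbb{L}}}
\def\PP{{\mathcal{P}}}
\def\BB{{\mathcal{B}}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\td}{trdeg}

\title[Impossibility results for moving knives]{Cake cutting:\\ Impossibility results for moving knives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a model of moving knife procedures for measures with full support. A mediator slides one knife, the other knives are placed one after another by continuous and countably Lipschitz rules, and only the values at the stopping time are recorded. The numbers of steps and of cuts are finite but need not be bounded.\\
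We show that in this model no procedure always gives three players a non-trivial piece on whose value they agree. We also show that a procedure for envy-free division with connected parts exists if and only if there are at most four players. If the mediator moves several knives independently, then halving the cake for $n$ players needs exactly $n-1$ of them, and connected envy-free division needs $\Theta(n)$.\\
For a mediator who moves one knife and is restricted to algebraic operations, we give explicit measures on which all procedures fail. The tools are Baire's theorem and transcendence degrees.
\end{abstract}

\maketitle

\section*{Introduction}

A construction attributed to Archimedes trisects any angle: a marked ruler slides until two marks fall on two given curves. A continuous motion thus solves a problem which compass and straightedge cannot solve. Fair division has its own sliding ruler, the moving knife. This article is about the limits of this instrument.\\

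The cake is $X=[0,1]$ and the $n$ players have non-atomic probability measures $\mu_1,\ldots,\mu_n$. Throughout the article, \emph{each measure is positive on every interval of positive length}. A \emph{piece} is a finite union of intervals. A division $X=\sqcup_i X_i$ is \emph{simple} if its parts are intervals, \emph{envy-free} if $\mu_i(X_i)\geq\mu_i(X_j)$ for all $i,j$, and \emph{perfect} if $\mu_i(X_j)=1/n$ for all $i,j$. We call $A$ a \emph{consensus piece} if
$$0<\mu_1(A)=\cdots=\mu_n(A)<1.$$
An \emph{exact} division is a partition into consensus pieces with prescribed values. Exact divisions and simple envy-free divisions always exist, see \cite{Alon,RW,Str80}.\\

Discrete algorithms, which use the cut and evaluation queries of Robertson and Webb, cannot find them. This holds for exact division with two players \cite{RW} and for simple envy-free division with three players \cite{Str08}. Moving knives overcome both obstacles, by the procedures of Austin \cite{Austin} and Stromquist \cite{Str80}. It is natural to ask how many more players they can serve. No analogue of Austin's procedure for three players is known. For four players there are envy-free procedures with eleven cuts \cite{BTZ} and with five cuts \cite{BB}, and Barbanel and Brams \cite{BB} asked whether three cuts can be achieved.\\

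Br\^anzei and Nisan \cite{BN} formalized moving knife procedures. They showed that, for densities bounded above and below, their procedures with a bounded number of steps can be simulated up to an error $\varepsilon$ with $O(\log(1/\varepsilon))$ queries. Recent progress concerns this approximate problem. Hollender and Rubinstein \cite{HR} found simple $\varepsilon$-envy-free divisions for four players with $O(\log^2(1/\varepsilon))$ queries. Mackenzie and Suzuki \cite{MS} obtained $O(\log(1/\varepsilon))$ queries for four players, $O(\log^2(1/\varepsilon))$ for five (see also \cite{FHLT}), and a lower bound $\Omega(\varepsilon^{-1/3})$ for seven or more. This last bound excludes the bounded procedures of \cite{BN} when $n\geq7$. It does not cover five or six players, nor procedures whose length depends on the measures.\\

We work directly with exact solutions, in a model which follows the ideas of \cite{BN} and is defined in Section~\ref{sec:model}. A procedure is a finite sequence of \emph{sweeps}, with no bound on its length. During a sweep the mediator moves $d$ parameters, called \emph{hands}. The knives follow one after another, according to continuous and countably Lipschitz rules, until a closed condition is met. Only the final values are recorded. Between two sweeps the mediator may compute anything. The case $d=0$ is the Robertson-Webb model, and the procedures of Austin and Stromquist have $d=1$.

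\begin{Thm}\label{thm:exact}
If $n\leq d+1$, then one sweep with $d$ hands finds a piece worth $1/2$ to each of the $n$ players.\\
If $n\geq d+2$, then no procedure with $d$ hands returns a consensus piece for all measures, even if the densities are known to lie in $[1/3,3]$.\\
In particular, with one hand there is no procedure for perfect or exact division among three or more players, whatever the number of cuts.
\end{Thm}

\begin{Thm}\label{thm:ef}
Let $D(n)$ be the least $d$ such that some procedure with $d$ hands always returns a simple envy-free division among $n$ players. Then $D(3)=D(4)=1$, $D(5)=2$, and
$$\max\big(2,\lfloor n/60\rfloor\big)\leq D(n)\leq n-3\quad\textrm{for } n\geq5.$$
Thus one hand is enough if and only if $n\leq4$. The lower bounds hold for densities in $[1/3,3]$. The upper bounds use a number of sweeps bounded in terms of $n$.
\end{Thm}

Both impossibility proofs have two ingredients. A small perturbation of the measures makes the next sweep miss every solution, at all positions of the hands. Moreover, the perturbation can be chosen so that all earlier sweeps keep their results, although each of them has examined a continuum of points.\\

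The measures obtained in this way depend on the procedure. This cannot be avoided, since an unrestricted mediator could have the solution of one instance built in. For discrete algorithms, Ch\`eze \cite{Cheze} proposed to give the mediator only the operations of a Blum-Shub-Smale machine with rational constants. In this BSSRW model he exhibited measures for which no algorithm finds a simple equitable division. We extend his point of view to moving knives. A procedure is \emph{algebraic} if it has one hand and each sweep is semialgebraic over the field generated by the previous results. Set
$$H(z)=\sum_{k\geq1}\frac{z^k}{2^{2^{k^2}}},\qquad H_i(x)=H\Big(\frac{x+2i+1}{2n+2}\Big),$$
$$\ell_i(x)=H_i(x)-(1-x)H_i(0)-xH_i(1)\qquad(0\leq i\leq n).$$

\begin{Thm}\label{thm:explicit}
\textup{(a)} If $n\geq3$ and $\mu_i([0,x])=x+\ell_i(x)$, then no algebraic procedure returns a consensus piece.\\
\textup{(b)} If $n\geq5$ and the measures are given by formula \eqref{eq:explicit} below, then no algebraic procedure returns a simple envy-free division.\\
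\textup{(c)} If $n=3$ or $4$ and the measures are given by \eqref{eq:explicit}, then no BSSRW algorithm returns a simple envy-free division.
\end{Thm}

As in \cite{Cheze}, the proof follows the field generated by the answers. Its transcendence degree takes the place of its degree.\\

We begin with the description of the model.

\section{The moving knife model}\label{sec:model}

We write $f_i(x)=\mu_i([0,x])$ and $f_0(x)=x$, so that the mediator is a player number $0$ who measures lengths. The map $F=(f_0,\ldots,f_n)$ is the \emph{profile}, and the vector $F(x)$ is the \emph{reading} at $x$.

A map is \emph{countably Lipschitz} if its domain is a countable union of sets on each of which it is Lipschitz. A \emph{rule} is a continuous and countably Lipschitz map from a cube $[0,1]^N$ to $[0,1]$. Lipschitz maps and continuous semialgebraic maps are examples.

A \emph{sweep with $d$ hands} consists of the following data.
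\begin{enumerate}
\item A finite list of \emph{knives}, numbered $1,\ldots,r$. Knife $k$ has a \emph{holder} $i_k\in\{0,\ldots,n\}$ and a rule $\varphi_k$. When the hands are at $u\in[0,1]^d$, the positions $x_1,\ldots,x_r$ of the knives are defined successively by
\begin{equation}\label{eq:knife}
f_{i_k}(x_k)=\varphi_k\big(u,F(x_1),\ldots,F(x_{k-1})\big).
\end{equation}
The right-hand side is the \emph{target} of knife $k$. The \emph{state} of the sweep is $S_F(u)=(u,F(x_1),\ldots,F(x_r))$.
\item A continuous path $\gamma:[0,1]\to[0,1]^d$, followed by the hands.
\item A closed set $Z$ of pairs (time, state), containing all pairs with time $1$.
\end{enumerate}
The sweep stops at the first time $t^*$ such that $(t^*,S_F(\gamma(t^*)))\in Z$. This pair is its \emph{result}, and the positions of the knives at time $t^*$ become \emph{marks}.

A \emph{procedure with $d$ hands} is an arbitrary function which maps the list of previous results to the next sweep, or to a final division whose cutpoints are chosen among the marks. It solves a problem if, for every profile, it returns a correct division after finitely many sweeps. The players answer truthfully.

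The procedure is \emph{algebraic} if $d=1$, $\gamma(t)=t$, and the rules and the set $Z$ of each sweep are semialgebraic, with coefficients in the field generated over $\QQ$ by the previous results.\\

A Robertson-Webb query is a sweep which stops at time $0$. In the same way the mediator can mark any computed abscissa. Hence BSSRW algorithms are algebraic procedures.

In Austin's procedure $x_1=u$, player 1 holds a knife with target $\min(1,f_1(x_1)+\frac12)$, and the sweep stops when $[x_1,x_2]$ is worth $1/2$ to both players. In Stromquist's procedure $x_1=u$, each player $i$ holds a knife with target $(1+f_i(x_1))/2$, and the mediator holds a knife at the median of these three. The sweep stops when some player finds $[0,x_1]$ at least as good as the two other parts.

\begin{Rem}
Some limit on the memory of the mediator is necessary: a record of all the readings of one sliding knife would reveal the measures. Note also that \eqref{eq:knife} forbids circular dependences between knives. Knives which depend on each other must be counted as hands. In exchange $\gamma$ may be a space-filling curve, so that one sweep can examine all positions of the $d$ hands.
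\end{Rem}

\subsection*{Notations and elementary results}

We denote by $|\cdot|$ the maximum norm and by $\Lip$ the Lipschitz constant.

It is convenient to allow $f_0$ to be any increasing homeomorphism of $[0,1]$. Such a profile represents the measures defined by
$$\mu_i\big([0,f_0(x)]\big)=f_i(x).$$
This change of variable preserves readings, results and values of pieces. Let $\PP$ be the set of profiles with $f_i(0)=0$, $f_i(1)=1$ and $\Lip(f_i-\id)\leq1/2$ for $0\leq i\leq n$. It is compact for uniform convergence, and its elements represent measures with densities in $[1/3,3]$.

Tuples and compositions of countably Lipschitz maps are countably Lipschitz. So for $F\in\PP$ the knives and their readings are continuous and countably Lipschitz functions of $u$.

\begin{Lem}\label{lem:dim}
Let $\Phi:[0,1]^d\to\RR^N$ be countably Lipschitz and let $V\subset\RR^N$ be a linear subspace with $\dim V>d$. Then $V$ contains arbitrarily small vectors outside the image of $\Phi$.
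\end{Lem}
\begin{proof}
The image has Hausdorff dimension at most $d$.
\end{proof}

Let $T\supset\{0,1\}$ be a finite subset of $[0,1]$. A \emph{gauge} for $T$ is a function $\eta:[0,1]\to[0,1]$ which vanishes on $T$ and has a positive lower bound on each compact set disjoint from $T$. The inequality $|G-F|\leq\eta$ is understood pointwise. We denote by $\BB_\eta$ the Banach space of maps $h:[0,1]\to\RR^{n+1}$ such that
$$\|h\|=\Lip(h)+\inf\{C\geq0:\ |h|\leq C\eta\}<\infty.$$
It contains every Lipschitz map whose closed support is disjoint from $T$.

\begin{Lem}\label{lem:stable}
Suppose that a sweep is run on $F\in\PP$ and that $T$ contains its marks. There is a gauge $\eta$ for $T$ such that every $G\in\PP$ with $|G-F|\leq\eta$ gives the same result and the same marks.
\end{Lem}
\begin{proof}
At time $t$, let $x_k,a_k$ be the positions and targets for $F$, and let $y_k,b_k$ be those for $G=(g_0,\ldots,g_n)$. Put $\omega(t)=\max_k|G(x_k)-F(x_k)|$. The slopes of the $g_i$ lie in $[1/2,3/2]$, so
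$$|y_k-x_k|\leq2\big(|a_k-b_k|+\omega(t)\big),\qquad |G(y_k)-F(x_k)|\leq3|a_k-b_k|+4\omega(t).$$
The rules are uniformly continuous. By induction on $k$, the distance between the two states tends to $0$ with $\omega(t)$, uniformly in $t$ and $G$. If $\omega(t)=0$, then the positions and the states coincide.

If $t^*=0$, any gauge works. Otherwise choose $0=t_0<t_1<\cdots$ tending to $t^*$. For $t\in[t_{m-1},t_m]$ the pairs $(t,S_F(\gamma(t)))$ stay at a positive distance from $Z$. Hence there is $\omega_m>0$ such that, at these times, $\omega(t)\leq\omega_m$ implies $(t,S_G(\gamma(t)))\notin Z$. Let $K_m$ be the set of positions taken by the knives for $F$ during $[t_{m-1},t_m]$. Set $\eta=0$ on $T$ and
$$\eta(x)=\inf\big(\{1\}\cup\{\omega_m:\ x\in K_m\}\big)\quad\textrm{for }x\notin T.$$
As $t\to t^*$ the knives tend to points of $T$. So a compact set disjoint from $T$ meets only finitely many $K_m$, and $\eta$ is a gauge. If $|G-F|\leq\eta$, then the sweep on $G$ does not stop before $t^*$, and $\omega(t^*)=0$.
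\end{proof}

The same estimates show that the knives depend continuously on $(u,F)\in[0,1]^d\times\PP$. The next lemma reduces an impossibility proof to the study of one sweep.

\begin{Lem}\label{lem:adv}
Consider a division problem. Suppose that some pairs $(F,T)$, with $F\in\PP$ and $T\supset\{0,1\}$ finite, are called good, that a good pair exists, and that the following holds for every good pair $(F,T)$.
\begin{enumerate}
\item[(i)] No solution for $F$ has all its cutpoints in $T$.
\item[(ii)] For every gauge $\eta$ for $T$ and every sweep with $d$ hands, there is a good pair $(G,T')$ such that $|G-F|\leq\eta$ and $T'$ contains $T$ and the marks of the sweep on $G$.
\end{enumerate}
Then no procedure with $d$ hands solves the problem on $\PP$.
\end{Lem}
\begin{proof}
Fix a procedure. We construct good pairs $(F_m,T_m)$ and gauges $\eta_m$ for $T_m$ such that all profiles of
$$C_m=\{G\in\PP:\ |G-F_m|\leq\eta_m\}$$
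give the same results in the first $m$ sweeps, with marks in $T_m$. For $m=0$ take any good pair and any gauge.

At stage $m$ the next action of the procedure is the same on all of $C_m$. If it returns a division, then this division is wrong for $F_m$ by (i), and we are done. If it starts a sweep, then (ii) applied with $\eta_m/2$ gives $(F_{m+1},T_{m+1})$. Let $\eta_{m+1}$ be the minimum of $\eta_m/2$ and of the gauge given by Lemma~\ref{lem:stable} for this sweep and this pair. Then $C_{m+1}\subset C_m$ has the required property.

If the construction never ends, the non-empty compact sets $C_m$ have a common element. On this profile the procedure runs forever.
\end{proof}

\section{Impossible exact divisions}

We say that a non-empty finite set $Y\subset(0,1)$ is \emph{balanced} for $F$ if there are signs $s_y=\pm1$ such that
$$\sum_{y\in Y}s_yf_i(y)\quad\textrm{does not depend on } i\in\{1,\ldots,n\}.$$
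After merging adjacent intervals and discarding isolated points, the endpoints in $(0,1)$ of a consensus piece form a balanced set. Being balanced means satisfying $n-1$ equations. The idea is that the holder of the last knife controls none of them, so they must all be achieved by the hands.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose first that $n\leq d+1$. By the Hobby-Rice theorem, see \cite{Alon}, there are $0\leq y_1\leq\cdots\leq y_n\leq1$ such that the union of every second interval is worth $1/2$ to each player. Put the knives $1,\ldots,n-1$ at $u_1,\ldots,u_{n-1}$. The condition for player 1 is a linear equation in $f_1(x_n)$. We take its solution, truncated to $[0,1]$, as the target of knife $n$, held by player 1. Let $\gamma$ be surjective, and stop when the knives are in weakly increasing order and halve the cake for all players. This condition is closed, and it is met when $u$ begins with $y_1,\ldots,y_{n-1}$.\\

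Suppose now that $n\geq d+2$. Call $(F,T)$ good if $\Lip(f_i-\id)<1/2$ for all $i$ and $T$ contains no balanced set. The uniform profile with $T=\{0,1\}$ is good, and condition (i) of Lemma~\ref{lem:adv} holds. We prove (ii).

Let $\Omega$ be the set of profiles $F+h$, where $h$ is in an open ball of $\BB_\eta$ around $0$. We take the radius so small that each $G\in\Omega$ satisfies $|G-F|\leq\eta$ and $\Lip(g_i-\id)<1/2$. It suffices to find $G\in\Omega$ such that $T\cup\{x_1,\ldots,x_r\}$ contains no balanced set for any $u$.

Suppose that it contains a balanced set $Y$ for some $G$ and $u$. As $G=F$ on $T$, we have $Y\not\subset T$. Label each point of $Y\setminus T$ by the first knife placed on it, and let $k$ be the largest label. Then $x_k\notin T\cup\{x_1,\ldots,x_{k-1}\}$. So we can choose a closed interval $I$ and an open interval $J\supset I$, with rational endpoints and $\overline J\cap T=\emptyset$, and coefficients $s_y,s_l\in\{0,\pm1\}$, such that
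\begin{gather}
x_k\in I,\qquad x_1,\ldots,x_{k-1}\notin J,\label{eq:c1}\\
g_i(x_k)+\sum_{l<k}s_lg_i(x_l)+\sum_{y\in T}s_yg_i(y)\quad\textrm{is the same for } i=1,\ldots,n.\label{eq:c2}
\end{gather}
There are countably many choices of $k$, $I$, $J$ and the coefficients. For each choice let $E$ be the set of $G\in\Omega$ for which \eqref{eq:c1} and \eqref{eq:c2} hold at some $u$. Since $[0,1]^d$ is compact, $E$ is closed in $\Omega$. By Baire's theorem it remains to show that $E$ has empty interior.

As $n\geq d+2$, there is a set $M\subset\{1,\ldots,n\}\setminus\{i_k\}$ of $d+1$ players, and a player $j\geq1$ outside $M$. Let $\psi$ be a Lipschitz function equal to $1$ on $I$ and to $0$ outside $J$. Fix $G\in\Omega$. For small $c\in\RR^M$, let $G_c\in\Omega$ be obtained by adding $c_i\psi$ to $g_i$ for each $i\in M$.

Suppose that $G_c$ satisfies \eqref{eq:c1} and \eqref{eq:c2} at $u$. Its first $k-1$ knives lie where $G_c=G$. By induction they satisfy \eqref{eq:knife} for $G$, so they are the knives of $G$ at $u$. The same is true of knife $k$, because $g_{i_k}$ is unchanged. Let $\Sigma_i(u)$ be the sum \eqref{eq:c2} computed with $G$ and its knives. Then
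$$c_i=\Sigma_j(u)-\Sigma_i(u)\quad\textrm{for all } i\in M.$$
Thus $c$ is in the image of a countably Lipschitz map on $[0,1]^d$ which does not depend on $c$. By Lemma~\ref{lem:dim} there are arbitrarily small $c$ with $G_c\notin E$. This proves (ii), and Lemma~\ref{lem:adv} applies.
\end{proof}

\section{Simple envy-free divisions}

In this section $n\geq3$. Cutpoints $0=y_0\leq y_1\leq\cdots\leq y_n=1$ define the parts $[y_{j-1},y_j]$, with values $v_{ij}(y)=f_i(y_j)-f_i(y_{j-1})$. A \emph{favourite} part of player $i$ is a part of maximal value for $i$. A \emph{tie} is an equation $v_{ij}(y)=v_{ik}(y)$ with $j\neq k$. Its \emph{support} is
$$\{j-1,j,k-1,k\}\setminus\{0,n\}.$$
A tie is a linear equation in the numbers $f_i(y_p)$ with $p$ in the support, and each of them has a non-zero coefficient. The support has two elements if $\{j,k\}$ is $\{1,2\}$, $\{n-1,n\}$ or $\{1,n\}$. Otherwise it has three or four.

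\subsection{The upper bounds}
The next proof uses a standard averaging argument, see e.g.\ \cite{Asada}. The point is the choice of the column sums.

\begin{Lem}\label{lem:ties}
There is a simple envy-free division which satisfies a tie. If $n\geq4$, there is one which satisfies two ties with different supports.
\end{Lem}
\begin{proof}
Put $a_1=\frac32$, $a_n=\frac54$ and $a_j=1-\frac{3}{4(n-2)}$ for $1<j<n$. These numbers are positive, none is an integer, and their sum is $n$.

For $0<\varepsilon<1$ let $(m_{ij}(y))_j$ be the probability vector proportional to
$$\max\big(0,\ v_{ij}(y)-(1-\varepsilon)\max_kv_{ik}(y)\big).$$
An empty part gets weight $0$. Identify $y$ with the vector of lengths of its parts. Then $y\mapsto\frac1n\sum_i(m_{ij}(y))_j$ is a continuous map of the simplex which sends each face into itself. Such a map is onto, by Brouwer's theorem. Take a preimage of $a/n$ and let $\varepsilon\to0$ along a subsequence. We get cutpoints $y$ and a non-negative matrix $(m_{ij})$ with row sums $1$ and column sums $a_j$, such that $m_{ij}>0$ only if part $j$ is a favourite of $i$.

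For a set $J$ of parts, at least $\sum_{j\in J}a_j>|J|-1$ players have a favourite in $J$. By Hall's theorem the parts can be assigned without envy.

Consider the ties between two favourite parts of a player. As $a_j$ is not an integer, $0<m_{ij}<1$ for some $i$. So every part occurs in such a tie. Suppose that $n\geq4$ and that these ties all have the same support. This support is then $\{1,\ldots,n-1\}$. A tie involving part 1 has at most three points in its support, so $n=4$, and the only possible pairs are $\{1,3\}$, $\{2,3\}$ and $\{2,4\}$.

Since $a_1>1$, two players have $m_{i1}>0$, and their favourites are among parts 1 and 3. Since $a_4>1$, two players have $m_{i4}>0$, and their favourites are among parts 2 and 4. These are all four players, hence $a_1+a_3=2$. But $a_1+a_3=17/8$.
\end{proof}

\begin{Prop}\label{prop:upper}
We have $D(3)\leq1$, and $D(n)\leq n-3$ for $n\geq4$.
\end{Prop}
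\begin{proof}
Let $n\geq4$. We define one sweep for each pair of ties with different supports $S,S'$, named so that there is $q\in S'\setminus S$. Choose $p\in S$. The hands give the $n-3$ cutpoints other than $y_p$ and $y_q$. The player of the first tie places $y_p$ so as to satisfy it. This tie does not involve $y_q$. Then the player of the second tie places $y_q$ so as to satisfy it. Both targets are truncated to $[0,1]$. The path $\gamma$ is surjective, and the sweep stops when the cutpoints are ordered and the parts can be assigned without envy.

The mediator runs these finitely many sweeps in turn. By Lemma~\ref{lem:ties} one of them ends with an envy-free division. For $n=3$ we use one hand and one tie.
\end{proof}

\begin{Rem}
For four players we can take $\gamma(t)=t$. The mediator slides one knife, and two more knives are moved by players, each keeping two parts equal. This answers the question of \cite{BB} in our model. The stopping condition is not presented as a change of sign, so we do not claim that this is a procedure in the sense of \cite{BN}.
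\end{Rem}

\subsection{Rigid profiles}
Fix a permutation $\sigma$ of $\{1,\ldots,n\}$, seen as a cyclic order on the parts, with $\sigma(n+1)=\sigma(1)$. The \emph{tie of player $i$} is now $v_{i\sigma(i)}=v_{i\sigma(i+1)}$, and $S_i$ is its support. Fix also $0<\theta<1/(4n^2)$.

Let $\xi$ be given by $0<\xi_1<\cdots<\xi_{n-1}<1$. The pair $(F,\xi)$ is \emph{rigid} if $\Lip(f_i-\id)<\theta$ for $0\leq i\leq n$ and, at $\xi$, the favourite parts of each player $i\geq1$ are exactly $\sigma(i)$ and $\sigma(i+1)$. The $\xi_p$ are the \emph{hidden points}. Rigidity is preserved by small changes of $\xi$, and of $F$ in Lipschitz norm, provided that the $n$ ties still hold.

For an example, let $\pi_j(x)$ be the length of $[0,x]\cap[\frac{j-1}n,\frac jn]$ and put
\begin{equation}\label{eq:P}
P_i(x)=\pi_{\sigma(i)}(x)+\pi_{\sigma(i+1)}(x)-2x/n.
\end{equation}
For small $\varepsilon>0$, the profile $f_0=\id$, $f_i=\id+\varepsilon P_i$ is rigid with $\xi_p=p/n$.

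Rigid systems are due to Stromquist \cite{Str08}. They correspond to $\sigma=\id$, and a moving knife solves them for every $n$, see \cite[Section 4]{BN}. We therefore need other cyclic orders. Such orders, and the summation in the next proof, also occur in a hardness reduction of Kawase, Roy and Sanpui, described and developed in \cite[Section 1.4]{MS}.

\begin{Lem}\label{lem:rigid}
If $(F,\xi)$ is rigid, then every simple envy-free division has cutpoints $\xi$.
\end{Lem}
\begin{proof}
Let the cutpoints be $\xi+\delta$, with $\delta_0=\delta_n=0$, and put $\Delta_j=\delta_j-\delta_{j-1}$. Then $\sum_j\Delta_j=0$ and
$$|v_{ij}(\xi+\delta)-v_{ij}(\xi)-\Delta_j|\leq2\theta|\delta|.$$
Let player $i$ receive part $\tau(i)$. At $\xi$ this part is no better for $i$ than parts $\sigma(i)$ and $\sigma(i+1)$, and at $\xi+\delta$ it is no worse. Hence
$$\Delta_{\tau(i)}\geq\max(\Delta_{\sigma(i)},\Delta_{\sigma(i+1)})-4\theta|\delta|.$$
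We sum over $i$ and use $\max(a,b)=\frac12(a+b+|a-b|)$. This gives
$$4n\theta|\delta|\geq\frac12\sum_i|\Delta_{\sigma(i)}-\Delta_{\sigma(i+1)}|\geq\max_j\Delta_j-\min_j\Delta_j\geq|\Delta|\geq|\delta|/n.$$
As $4n^2\theta<1$, we get $\delta=0$.
\end{proof}

For $B\subset\{1,\ldots,n-1\}$ let $I(B)=\{i:S_i\subset B\}$ and $e(B)=|I(B)|$. Let $W(B)$ be the set of parts $j$ with $j-1,j\in B\cup\{0,n\}$. Then $e(B)$ is the number of edges of the cycle $\sigma$ inside $W(B)$.

Suppose that $B$ is a non-empty proper subset. The corresponding hidden points cut the cake into $|B|+1$ intervals, and at least one of them is not a single part. Thus $|W(B)|\leq|B|<n$. A proper subset of a cycle spans a forest, so
\begin{equation}\label{eq:e}
e(B)\leq|B|-1.
\end{equation}
Any $n-1$ of the $n$ linear forms $\delta\mapsto\Delta_{\sigma(i)}-\Delta_{\sigma(i+1)}$ on $\RR^{n-1}$ are independent, since their only common zero is $\delta=0$. Those with $i\in I(B)$ depend only on the coordinates in $B$. They therefore define a surjective map
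$$A_B:\RR^B\to\RR^{I(B)},$$
which has a non-zero kernel by \eqref{eq:e}. Choose a right inverse $R_B$. In the rest of this section we take $\theta$ so small that $4\theta\|R_B\|\leq1/2$ for all these $B$.\\

The next lemma says that hidden points which have been marked can be hidden again, unless all of them have been marked.

\begin{Lem}\label{lem:hide}
Let $(F,\xi)$ be rigid and let $\eta$ be a gauge for $T$. If some hidden point is not in $T$, then there is a rigid pair $(G,\xi')$ with $|G-F|\leq\eta$ and no $\xi'_p$ in $T$.
\end{Lem}
\begin{proof}
Let $B=\{p:\xi_p\in T\}$ and suppose $B\neq\emptyset$. It suffices to make $B$ strictly smaller with $|G-F|\leq\eta/n$, and to repeat.

If we replace $\xi$ by $\xi+\delta$ with $\delta\in\RR^B$ small, the ties of the players in $I(B)$ become
$$A_B\delta+N(\delta)=0,\quad\textrm{where } N(0)=0\textrm{ and }\Lip(N)\leq4\theta.$$
Take $w\in\ker A_B$ with $|w|=1$. For small $\lambda>0$ the map $\delta\mapsto\lambda w-R_BN(\delta)$ is a contraction of the ball $|\delta|\leq2\lambda$ into itself. Its fixed point $\delta$ is non-zero and satisfies these ties. Put $\xi'=\xi+\delta$. As $T$ is finite, for small $\lambda$ the points which have moved are outside $T$.

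For $i\notin I(B)$ the tie of player $i$ holds at $\xi'$ up to $O(\lambda)$. Choose $q\in S_i\setminus B$ and a Lipschitz function $\psi$, independent of $\lambda$, with $\psi(\xi_q)=1$ and whose closed support avoids $T$ and the other hidden points. Adding a suitable multiple $O(\lambda)\psi$ to $f_i$ restores the tie. For small $\lambda$ the resulting pair $(G,\xi')$ is rigid and $|G-F|\leq\eta/n$.
\end{proof}

We say that $\sigma$ is \emph{$d$-wide} if there is $s\in\{1,\ldots,n-1\}$ such that
$$e(B)\leq s-d-1\quad\textrm{for all } B\textrm{ with }|B|=s.$$

\begin{Lem}\label{lem:avoid}
Suppose that $\sigma$ is $d$-wide. Let $(F,\xi)$ be rigid with no hidden point in $T$, let $\eta$ be a gauge for $T$, and consider a sweep with $d$ hands. There is a rigid pair $(G,\xi)$ with $|G-F|\leq\eta$ such that, for every $u$, the knives for $G$ miss some hidden point.
\end{Lem}
\begin{proof}
The maps $h\in\BB_\eta$ such that $F+h$ satisfies the $n$ ties at $\xi$ form a closed linear subspace. Let $\Omega$ be the set of profiles $F+h$ with $h$ in a small open ball around $0$ in this subspace. Each $G\in\Omega$ is rigid with $\xi$ and satisfies $|G-F|\leq\eta$.

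Suppose that the knives cover all hidden points for some $G$ and $u$. Let $k$ be the first index such that $x_1,\ldots,x_k$ cover $s$ hidden points. We obtain a set $B$ of size $s$, a set $\Lambda\subset\{1,\ldots,k\}$, a surjection $\beta:\Lambda\to B$ and a rational $\rho>0$ such that
\begin{equation}\label{eq:c3}
x_l=\xi_{\beta(l)}\ \textrm{ if } l\in\Lambda,\qquad \min_p|x_l-\xi_p|\geq\rho\ \textrm{ if } l\leq k,\ l\notin\Lambda.
\end{equation}
For each of the countably many choices of these data, the set $E$ of $G\in\Omega$ satisfying \eqref{eq:c3} at some $u$ is closed in $\Omega$. By Baire's theorem it suffices to show that $E$ has empty interior.

Choose Lipschitz functions $\psi_1,\ldots,\psi_{n-1}$ with $\psi_p(\xi_p)=1$. We take their closed supports pairwise disjoint, disjoint from $T$, and within distance less than $\rho$ of the corresponding $\xi_p$. For $p\in B$ let $l(p)=\min\beta^{-1}(p)$, and let $j(p)$ be the holder of knife $l(p)$.

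Fix $G\in\Omega$. For $c\in\RR^B$, add $c_p\psi_p$ to $g_{j(p)}$ for each $p\in B$. The vectors $c$ which preserve the ties of the players in $I(B)$ form a subspace $V$ with
$$\dim V\geq s-e(B)>d.$$
For each player $i\notin I(B)$, fix $q\in S_i\setminus B$ and restore the tie of $i$ by adding a multiple of $\psi_q$ to $g_i$. This multiple is linear in $c$. For small $c\in V$ we obtain a profile $G_c\in\Omega$.

Suppose that $G_c$ satisfies \eqref{eq:c3} at $u$. Let $w_l$ be the reading of knife $l\leq k$, and let $a_l=\varphi_l(u,w_1,\ldots,w_{l-1})$ be its target.
\begin{itemize}
\item If $l\notin\Lambda$, then $G_c=G$ at $x_l$, so $w_l=G(g_{i_l}^{-1}(a_l))$.
\item If $l\in\Lambda$ and $p=\beta(l)$, then $w_l$ is $G(\xi_p)$ with its coordinate $j(p)$ replaced by $a_{l(p)}$.
\end{itemize}
These recursive formulas do not involve $c$. They express each $a_l$ as a countably Lipschitz function of $u$. Hence so is
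$$c_p=a_{l(p)}-g_{j(p)}(\xi_p)\qquad(p\in B).$$
By Lemma~\ref{lem:dim} there are arbitrarily small $c\in V$ with $G_c\notin E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ef}}
It remains to find wide cyclic orders.

\begin{Lem}\label{lem:wide}
A $d$-wide order exists in each of the following cases: $d=0$ and $n\geq3$; $d=1$ and $n\geq5$; $n\geq60(d+1)$.
\end{Lem}
\begin{proof}
For $d=0$ take any $\sigma$ and $s=1$. For $d=1$ take
\begin{equation}\label{eq:sigma}
(\sigma(1),\ldots,\sigma(n))=(1,3,n,2,4,\ldots,n-1),
\end{equation}
where the list ends with the integers from $4$ to $n-1$ in increasing order. For $n=5$ this is the pentagram $(1,3,5,2,4)$. None of the pairs $\{1,2\}$, $\{n-1,n\}$, $\{1,n\}$ is an edge of this cycle. So $|S_i|\geq3$ for all $i$, and $s=2$ works.

Let $n\geq60(d+1)$ and $s=\lfloor n/2\rfloor$. Suppose that $|B|=s$ and $e(B)\geq s-d$, and put $W=W(B)$. As in the proof of \eqref{eq:e},
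$$0.48\,n\leq s-d+1\leq|W|\leq s.$$
Among the $s+1$ intervals defined by $B$, at most $d$ are not single parts. Thus $W$ is a union of at most $d+1$ blocks of consecutive integers. Moreover $W$ consists of $|W|-e(B)\leq d$ arcs of the cycle. So $W'=\sigma^{-1}(W)$ is also a union of at most $d+1$ blocks.

Such a union is determined by at most $2d+2\leq(n+1)/30$ boundary positions among $n+1$. The binary entropy of $1/30$ is less than $0.22$, so there are at most $2^{0.44(n+1)}$ possible pairs $(W,W')$. For a uniformly random $\sigma$ and a given pair, the probability that $\sigma(W')=W$ is
$$\binom{n}{|W|}^{-1}\leq2^{-|W|}\leq2^{-0.48n}.$$
As $0.44(n+1)<0.48n$, some $\sigma$ admits no such $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ef}]
The upper bounds are given by Proposition~\ref{prop:upper}, and by ``cut and choose'' for two players. By Lemma~\ref{lem:wide}, the lower bounds follow if we show that $D(n)>d$ whenever a $d$-wide order exists.

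Call $(F,T)$ good if $(F,\xi)$ is rigid for some $\xi$ with no hidden point in $T$. A good pair exists by the example \eqref{eq:P}. Condition (i) of Lemma~\ref{lem:adv} follows from Lemma~\ref{lem:rigid}.

For (ii), apply Lemma~\ref{lem:avoid} with $\eta/2$ to get $G$. Let $T'$ be the union of $T$ and of the marks of the sweep on $G$. Some hidden point is not in $T'$. Let $\eta'$ be the minimum of $\eta/2$ and of the gauge given by Lemma~\ref{lem:stable} for $G$ and $T'$. Lemma~\ref{lem:hide} gives a good pair $(G',T')$ with $|G'-G|\leq\eta'$. The sweep has the same marks on $G'$ as on $G$, and $|G'-F|\leq\eta$. So Lemma~\ref{lem:adv} applies.
\end{proof}

\section{Explicit examples}

\subsection{The measures}
We use the following theorem on Liouville functions.

\begin{Prop}[Wilkie \cite{Wilkie}, see also \cite{Koiran}]\label{prop:wilkie}
Let $H(z)=\sum_{k\geq1}z^k/a_k$, where the $a_k$ are non-zero integers such that, for every $l\geq1$, we have $|a_{k+1}|>|a_k|^{k^l}$ for all large $k$. If $z_1,\ldots,z_m$ are distinct non-zero complex numbers, then
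$$\td\QQ\big(z_1,\ldots,z_m,H(z_1),\ldots,H(z_m)\big)\geq m.$$
\end{Prop}

Here $\td$ is the transcendence degree over $\QQ$. The function $H$ of the introduction satisfies the hypothesis, since $a_{k+1}=a_k^{2^{2k+1}}$. The arguments $(x+2i+1)/(2n+2)$ lie in $(0,1]$, and they are distinct for distinct pairs $(x,i)$. We have $0<H'<1/3$ on $[0,1]$, hence $|\ell_i'|<1/24$ for $n\geq3$.\\

For part (a) of Theorem~\ref{thm:explicit} the profile is $f_0=\id$, $f_i=\id+\ell_i$, and we put $\Xi=\emptyset$.

For parts (b) and (c), let $\sigma$ be given by \eqref{eq:sigma} if $n\geq5$, and let $\sigma=\id$ if $n=3,4$. Put $\xi_p=p/n$ and $\Xi=\{\xi_1,\ldots,\xi_{n-1}\}$. Let $\lambda_i$ be the increment of $\ell_i$ over part $\sigma(i)$ minus its increment over part $\sigma(i+1)$. With $\varepsilon=1/(10n^2)$ and the notation \eqref{eq:P}, the measures are
\begin{equation}\label{eq:explicit}
\begin{gathered}
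\mu_i\big([0,f_0(x)]\big)=f_i(x),\qquad f_0=\id+\varepsilon\ell_0,\\
f_i=\id+\varepsilon\Big(P_i+\ell_i-\frac{n\lambda_i}{2}\big(\pi_{\sigma(i)}-\pi_{\sigma(i+1)}\big)\Big)\quad(1\leq i\leq n).
\end{gathered}
\end{equation}
The last term makes the tie of player $i$ hold at $\xi$. Its slope, like that of $\ell_i$, is at most $1/24$ in absolute value. The slope of $P_i$ is larger by $1$ on parts $\sigma(i),\sigma(i+1)$ than elsewhere. So these two parts are exactly the favourites of $i$. As $\Lip(f_i-\id)<2\varepsilon<1/(4n^2)$, Lemma~\ref{lem:rigid} shows that every simple envy-free division has cutpoints $\xi$.

\begin{Lem}\label{lem:lower}
Let $Y\subset(0,1)$ be finite. Suppose that $|Y\cap\Xi|\leq2$ in case \textup{(b)} and $|Y\cap\Xi|\leq1$ in case \textup{(c)}. Then the field generated by the readings at the points of $Y$ satisfies
$$\td\QQ(F(Y))\geq n|Y|+|Y\cap\Xi|.$$
\end{Lem}
\begin{proof}
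In case (a), adjoin to $\QQ(F(Y))$ the $2n$ numbers $H_i(0),H_i(1)$ with $i\geq1$. The new field contains $y$ and $H_i(y)$ for all $y\in Y\cup\{0,1\}$ and $i\geq1$. By Proposition~\ref{prop:wilkie} its transcendence degree is at least $n|Y|+2n$, which gives the result.

In cases (b) and (c), put $Y_0=Y\cap\Xi$ and $Y_1=Y\setminus\Xi$. Let $\LL$ be generated by the $(n+1)^2$ numbers $H_i(p/n)$ with $0\leq i,p\leq n$. They are algebraically independent by Proposition~\ref{prop:wilkie}. Each $f_i-\varepsilon H_i$ is piecewise affine with coefficients in $\LL$. So $\LL(Y_1,F(Y_1))$ contains all $H_i(y)$ with $y\in Y_1$. By the same proposition it has transcendence degree at least $(n+1)|Y_1|$ over $\LL$. Therefore $\LL(F(Y_1))$ has transcendence degree at least $n|Y_1|$ over $\LL$.

Formula \eqref{eq:explicit} gives the table $(f_i(\xi_p))_{0\leq i\leq n,\,0<p<n}$ as the image of the table $(H_i(p/n))$ under an affine map with rational coefficients. This map is onto the space of tables satisfying the $n$ ties. Indeed, passing from $H_i$ to $\ell_i$ is onto the vectors which vanish at $p=0$ and $p=n$, and subtracting the last term of \eqref{eq:explicit} is a projection onto those which satisfy the tie of $i$.

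Each tie involves a hidden point outside $Y_0$, and different ties concern different rows. Hence the map remains onto when we keep only the columns of $Y_0$, now with no constraint. The $(n+1)|Y_0|$ entries of $F(Y_0)$ are thus algebraically independent elements of $\LL$. Adding the two bounds gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}
We compare the transcendence degree of the known numbers with $n$ times the number of marks. The difference is a predimension in the sense of Hrushovski \cite{Hru}. Moving the hand can raise it by one, and we show that stopping takes this unit back.

At some stage of an algebraic procedure, let $\KK$ be the field generated by the results and let $Y$ be the set of marks in $(0,1)$. We prove by induction that
\begin{equation}\label{eq:inv}
\td\KK\leq n|Y|\quad\textrm{and}\quad Y\cap\Xi=\emptyset.
\end{equation}
At the start $\KK=\QQ$ and $Y=\emptyset$. Assume \eqref{eq:inv}, and let the next sweep stop at time $t^*$ with knives at $x_1,\ldots,x_r$. For $0\leq k\leq r$ put
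$$\KK_k=\KK\big(t^*,F(x_1),\ldots,F(x_k)\big),\qquad Y_k=(Y\cup\{x_1,\ldots,x_k\})\cap(0,1).$$
Call knife $k$ \emph{new} if $Y_k\neq Y_{k-1}$, and \emph{old} otherwise. For an old knife $\KK_k=\KK_{k-1}$. For a new knife, the target is a value of a semialgebraic function, so it is algebraic over $\KK_{k-1}$. We call the other $n$ coordinates of its reading \emph{free}. It follows that
\begin{equation}\label{eq:upper}
\td\KK_k\leq n|Y_k|+1\qquad(0\leq k\leq r).
\end{equation}

\begin{Lem}\label{lem:stop}
We have $\td\KK_r\leq n|Y_r|$.
\end{Lem}
\begin{proof}
Let $z^*$ be the tuple made of $t^*$ and the free coordinates of the new knives. It has $1+n(|Y_r|-|Y|)$ entries, and $\KK_r$ is algebraic over $\KK(z^*)$. If the lemma fails, these entries are algebraically independent over $\KK$. In particular they all lie in $(0,1)$.

For a tuple $z=(t,\ldots)$ in the unit cube of the same dimension, we define vectors $w_1(z),\ldots,w_r(z)$ successively. Put $a_k(z)=\varphi_k(t,w_1(z),\ldots,w_{k-1}(z))$.
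\begin{itemize}
\item If knife $k$ is new, coordinate $i_k$ of $w_k(z)$ is $a_k(z)$, and the other coordinates are the corresponding entries of $z$.
\item If $x_k\in Y\cup\{0,1\}$, then $w_k(z)$ is the constant $F(x_k)\in\KK^{n+1}$.
\item Otherwise $x_k=x_l$ for a new knife $l<k$, and $w_k(z)=w_l(z)$.
\end{itemize}
Let $U$ be the set of $z$ which satisfy two conditions: for each old knife $k$, coordinate $i_k$ of $w_k(z)$ equals $a_k(z)$; and $\big(t,(t,w_1(z),\ldots,w_r(z))\big)\in Z$. Then $z^*\in U$. By the Tarski-Seidenberg theorem \cite{BCR}, $U$ is defined by the signs of finitely many non-zero polynomials over $\KK$. None of them vanishes at $z^*$, so $U$ is a neighbourhood of $z^*$.

Let $z(t)$ be the tuple made of $t$ and the values at time $t$ of the same free coordinates. It is continuous in $t$, so $z(t)\in U$ for $t$ near $t^*$. For such $t$, we check by induction on $k$ that the reading of knife $k$ is $w_k(z(t))$. For a new knife this is \eqref{eq:knife}. For an old knife, the first condition says that its target is the value of $f_{i_k}$ at the point of $Y\cup\{0,1\}$, or at the earlier knife, used to define $w_k$. Since $f_{i_k}$ is injective, knife $k$ is at that place.

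The second condition now shows that the sweep meets $Z$ at times smaller than $t^*$. This contradicts the definition of $t^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
(a) Here $\Xi=\emptyset$, so Lemma~\ref{lem:stop} proves \eqref{eq:inv} at all stages. Suppose that a balanced set appears among the marks. Consider the first sweep and the first $k$ for which $Y_k$ contains one. Then knife $k$ is new and $x_k$ belongs to the balanced set. Hence
$$f_i(x_k)-f_1(x_k)\in\KK_{k-1}\qquad(1\leq i\leq n).$$
So $\KK_k$ is generated over $\KK_{k-1}$ by $f_0(x_k)$ and $f_1(x_k)$. One of these two numbers is algebraic over $\KK_{k-1}$, because the target is. By \eqref{eq:upper} and $n\geq3$,
$$\td\KK_k\leq n(|Y_k|-1)+2<n|Y_k|.$$
This contradicts Lemma~\ref{lem:lower}. Thus no consensus piece is returned.\\

(b) Suppose that some $Y_k$ contains two hidden points, and take the first such $k$. Lemma~\ref{lem:lower} gives $\td\KK_k\geq n|Y_k|+2$, against \eqref{eq:upper}. So $Y_r$ contains at most one hidden point. Lemmas~\ref{lem:lower} and \ref{lem:stop} then give
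$$n|Y_r|+|Y_r\cap\Xi|\leq\td\KK_r\leq n|Y_r|.$$
Hence \eqref{eq:inv} holds at all stages. No cutpoint of a simple envy-free division is ever marked.\\

(c) In a BSSRW algorithm every sweep has $t^*=0$, so \eqref{eq:upper} improves to $\td\KK_k\leq n|Y_k|$. By Lemma~\ref{lem:lower} there is no first $k$ for which $Y_k$ contains a hidden point. Again \eqref{eq:inv} holds at all stages, and no simple envy-free division is returned.
\end{proof}

\end{document}
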